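# A Necessary and Sufficient Condition for Stability of Adam and RMSProp

Claude

*Autonomous unpublished manuscript*

## Abstract

Square-summable learning rates make the loss of SGD converge almost surely on smooth non-convex problems. We determine what replaces this condition for Adam and RMSProp. For every schedule admitted by the Generic Adam framework of Zou et al., we define an explicit series $H_T$ that depends only on the base learning rates and the second-moment parameters. We prove that $1+H_T$ is the exact order of the worst-case loss after $T$ iterations. The expected loss is $\mathcal O(1+H_T)$ on every problem with bounded second moments, and a single coercive problem attains this order for all $T$ simultaneously. Consequently, the loss converges almost surely on all problems if and only if $H_\infty<\infty$, and sufficiency extends to the ABC noise condition. The series combines the monotonicity condition of Reddi et al. with the sufficient condition of Zou et al., and contains a logarithmic factor that appears in neither. In particular, a schedule can satisfy both the Robbins–Monro condition and the condition of Zou et al. while Adam drives the loss to infinity at a polynomial rate.

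## 1. Introduction

Consider the stochastic optimization problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is smooth, bounded below and possibly non-convex, and is accessed through unbiased gradient estimates $g_t$. For SGD with learning rates $\alpha_t$, the classical requirement [15] is
$$\sum_t\alpha_t=\infty,\qquad \sum_t\alpha_t^2<\infty. \tag{1}$$
The first part lets the algorithm make progress. The second makes it *stable*, in the sense that $f(x_t)$ converges almost surely to a finite limit on every problem [16]. Stability keeps the iterates bounded on coercive problems, which is the starting point of most asymptotic analyses.

Adam [10] and RMSProp [17] divide each step by $\sqrt{v_t}$, where $v_t$ is a moving average of $g_t^2$ with parameter $\theta_t$. This makes the step biased, and the argument for SGD breaks down. Earlier work on this difficulty falls into four groups.

**(C1) Keeping the effective learning rate monotone.** Reddi et al. [14] traced divergence to the sign of
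$$\Gamma_t=\sqrt{v_t}/\alpha_t-\sqrt{v_{t-1}}/\alpha_{t-1}$$
and designed variants with $\Gamma_t\succeq0$. The RMSProp schedules of Mukkamala and Hein [13] also have this property.

**(C2) Bounding an averaged gradient.** Zou et al. [21] dispensed with $\Gamma_t\succeq0$. Their sufficient condition **(SC)** requires
$$\sum_{t\le T}\alpha_t\sqrt{1-\theta_t}=o(T\alpha_T),$$
and it makes the gradient small at a randomly selected iterate. Later bounds of this type include [3, 19, 7]. They do not decide whether the loss stays bounded.

**(C3) Damping the denominator.** Almost sure results are available when a positive constant is added to the denominator. He et al. [5] prove that the gradient tends to zero for bounded stochastic gradients, under (1) and $\sum\alpha_t(1-\theta_t)<\infty$. Jin et al. [6] allow ABC noise, for power schedules with summable $1-\theta_t$. Gadat and Gavra [4] treat a variant without momentum on coercive objectives. All of these conditions are sufficient conditions.

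**(C4) Constructing counterexamples.** With constant $\theta_t$, rare large gradients can send Adam in the wrong direction [14, 20]. Kim [9] matches their frequency to the memory of $v_t$ to obtain finite-horizon lower bounds under finite variance.

To our knowledge, the boundary between stable and unstable schedules has not been located. We locate it for the whole class of schedules in [21], with momentum and with no further regularity assumption. Our contributions are as follows.

1. We give matching upper and lower bounds, up to constants, on the worst-case loss of Generic Adam at every iteration.
2. We deduce a necessary and sufficient condition **(NSC)** for stability, which can be checked from the schedule alone.
3. We reconcile (C1) and (C2). Only those violations of $\Gamma_t\succeq0$ that set a new record matter, and we compute the cost of each.
4. We sharpen the gradient bound of [21], and show that stability is not implied by (SC) together with (1).

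## 2. Generic Adam

Vector operations are coordinate-wise, and $\epsilon>0$ is a constant. We use the algorithm exactly as formulated in [21].

> **Algorithm 1 (Generic Adam).** Fix $\{\alpha_t\}$, $\{\beta_t\}$, $\{\theta_t\}$ and $x_1\in\mathbb R^d$. Set $m_0=0$ and $v_0=(\epsilon,\dots,\epsilon)$. For $t=1,2,\dots$, draw $g_t$ and compute
> $$v_t=\theta_tv_{t-1}+(1-\theta_t)g_t^2,\qquad m_t=\beta_tm_{t-1}+(1-\beta_t)g_t,\qquad x_{t+1}=x_t-\alpha_tm_t/\sqrt{v_t}.$$

RMSProp is the case $\beta_t=0$. Bias corrections can be absorbed into $\alpha_t$.

### 2.1 Records in the Weighted AdaGrad Form

Put
$$\rho_t=1-\theta_t,\qquad \chi_t=\frac{\alpha_t}{\sqrt{\rho_t}},\qquad W_t=\prod_{i\le t}\theta_i^{-1},\qquad w_t=\rho_tW_t,\qquad a_t=\alpha_t\sqrt{W_t}=\chi_t\sqrt{w_t}.$$
As shown in [21], Algorithm 1 is a weighted AdaGrad method with momentum:
$$V_t:=W_tv_t=\epsilon+\sum_{i\le t}w_ig_i^2,\qquad x_{t+1}=x_t-a_tm_t/\sqrt{V_t}.$$
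Thus $\Gamma_t\succeq0$ holds for all gradient sequences exactly when $a_t\le a_{t-1}$. We measure violations through the running maximum of $a_t$:
$$A_t=\max_{i\le t}a_i,\qquad \gamma_t=\log(A_t/A_{t-1}),\qquad \gamma_1=0.$$
The central quantities of this paper are
$$S_T=\sum_{t=1}^T\frac{\chi_t\,\gamma_t}{\sqrt{\log\big(e+\frac1{\chi_t+\rho_t}\big)}},\qquad\qquad H_T=\sum_{t=1}^T\alpha_t^2+S_T. \tag{2}$$

## 3. Main Results

Let $\mathbb E_t$ denote expectation conditional on everything that precedes $g_t$. We use the assumptions of [21], in the conditional form used in its proofs.

- **(A1)** $f^*=\inf f>-\infty$.
- **(A2)** $\nabla f$ is $L$-Lipschitz.
- **(A3)** $\mathbb E_tg_t=\nabla f(x_t)$.
- **(A4)** $\mathbb E_t\|g_t\|^2\le G$.

For almost sure convergence, the following weaker assumption will be enough. It covers bounded variance, affine variance and the ABC condition [8].

- **(A4′)** $\mathbb E_t\|g_t\|^2\le G\,(1+f(x_t)-f^*)$.

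Throughout, $\alpha_t>0$ and the schedule obeys the restrictions of [21].

- **(R1)** $0\le\beta_t\le\beta<1$.
- **(R2)** $\theta_t\in(0,1)$ is non-decreasing, and $\lim\theta_t>\beta^2$.
- **(R3)** $\chi_t$ is almost non-increasing: $\chi_t\le C_0\chi_i$ for all $i\le t$.

Constants in the statements may depend on the schedule, $\epsilon$, $d$, $L$, $G$ and $f(x_1)-f^*$. They never depend on $T$.

**Theorem 1.** *Under (A1)–(A4), for every $T$,*
$$\mathbb E f(x_T)-f^*\le C(1+H_T).$$
*If $\tau$ is drawn uniformly from $\{1,\dots,T\}$, then also*
$$\Big(\mathbb E\|\nabla f(x_\tau)\|^{4/3}\Big)^{3/2}\le\frac{C(1+H_T)}{T\alpha_T}.$$

**Theorem 2.** *Fix a schedule, $\epsilon>0$ and $\delta\in(0,1)$. There are a coercive $f:\mathbb R^4\to\mathbb R$ and a Borel oracle $g_t=g(x_t,\xi_t)$ with i.i.d. $\xi_t$, satisfying (A1)–(A4), with the following property. Started at $x_1=0$, with probability at least $1-\delta$, Generic Adam satisfies*
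$$f(x_T)-f^*\ge cH_T-C\qquad\text{for all }T.$$
*Here $c,C>0$ may also depend on $\delta$.*

The two theorems determine the order of growth of the worst-case loss, and lead to the main criterion.

**Corollary 3 (Necessary and Sufficient Condition (NSC)).** *The following are equivalent.*

1. *$\sum_t\alpha_t^2<\infty$ and $S_\infty<\infty$.*
2. *On every problem satisfying (A1)–(A3) and (A4′), $f(x_t)$ converges almost surely to a finite limit.*
3. *On every coercive problem satisfying (A1)–(A4), the iterates are almost surely bounded.*

*If these hold and $\Sigma_T:=\sum_{t\le T}\alpha_t\to\infty$, then on the problems in statement 2, for every $\nu>0$,*
$$\frac1{\Sigma_T}\sum_{t\le T}\alpha_t\|\nabla f(x_t)\|=\mathcal O\big(\Sigma_T^{-1/2+\nu}\big)\quad\text{almost surely.}$$

**Remark 4.** **(i)** Under (NSC) and $\sum\alpha_t=\infty$, the loss converges and $\liminf\|\nabla f(x_t)\|=0$. The limit is therefore a critical value if $f$ is coercive, and it is $f^*$ if $f$ satisfies the Polyak–Łojasiewicz inequality.

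**(ii)** The momentum parameters do not appear in $H_T$. Within (R1)–(R2), momentum neither creates nor removes instability.

### 3.1 Growth Rate of the Loss of Generic Adam

We first evaluate $H_T$ on the power family of [21].

**Corollary 5.** *Every schedule satisfies*
$$H_T\le C\Big(1+\sum_{t\le T}\alpha_t\sqrt{1-\theta_t}\Big). \tag{3}$$
*If $\alpha_t=\eta/t^s$ and $\theta_t=1-\lambda/t^r$ for large $t$, with $0<r<2s$, then*
$$1+H_T\asymp\begin{cases}T^{1-s-r/2}/\sqrt{\log T},& s+r/2<1,\\ \sqrt{\log T},& s+r/2=1,\\ 1,& s+r/2>1.\end{cases}$$
*If $r=2s>0$, then $1+H_T\asymp\sum_{t\le T}t^{-r}$. In both cases, Generic Adam is stable if and only if $s+r/2>1$.*

For example, $s=2/3$ and $r=1/2$ satisfy (1), (SC) and $\sum\alpha_t(1-\theta_t)<\infty$. Yet the loss can grow like $T^{1/12}/\sqrt{\log T}$, on a problem where SGD with the same learning rates has a convergent loss.

The next corollary shows that stability cannot be decided from the orders of magnitude of $\alpha_t$ and $1-\theta_t$.

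**Corollary 6.** *Let $\alpha_t=\eta/(\sqrt t\log t)$ and $\theta_t=1-\lambda/t$ for large $t$. Generic Adam is stable if $0<\lambda\le1$. If $\lambda>1$, it is unstable and $1+H_T\asymp\sqrt{\log\log T}$.*

Here $w_t\asymp t^{\lambda-1}$, so the equal weights of AdaGrad lie exactly on the boundary. The restriction $\lambda\le1$ appears in [13], and [21] showed that averaged gradient rates do not need it. For these learning rates, stability does.

**Comparison of (NSC) with (SC) and (C1).** By (3), Theorem 1 recovers the order of the gradient bound in [21]. It improves that bound by $\sqrt{\log T}$ in the first two cases of Corollary 5. If the schedule guarantees $\Gamma_t\succeq0$, then $S_T=0$ and (NSC) reduces to square summability. In general, $\gamma_t$ measures how far (C1) is violated, and the quantity $\chi_t$ from (SC) sets the cost of the violation.

## 4. Unstable Schedules: Insights for Divergence

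This section explains (2) informally. The proofs are in the supplementary material.

**From the perspective of rare gradients.** Suppose the slope is $n^{-1/2}$. With bounded variance, the oracle can hide this slope in a spike of size about $\sqrt n$ and probability $1/n$. For about $n$ steps, it can then report tiny gradients of the wrong sign. If these raise $\log V_t$ by $\ell$, Adam moves uphill a distance of order $\chi\sqrt{n\ell}$, and the loss rises by about $\chi\sqrt\ell$.

The spike undoes little of this movement, but it raises $\log V_t$ by about $\log n$. The cycle can be repeated only after $\log A_t$ has grown by about $\ell+\log n$. The best choice is $\ell\asymp\log n$, which gains $\chi/\sqrt{\log n}$ per unit of $\log A_t$.

The slope cannot be too steep. By smoothness, a steep slope persists for many iterations, and $v_t$ detects it. This forces $n$ to be at least a power of $1/(\chi+\rho)$ and produces the logarithm in (2).

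**From the perspective of curvature.** The term $\sum\alpha_t^2$ needs no bias. Take a tilted periodic landscape with period of order $\sqrt\alpha$. If the noise is strong on the ascending parts and weak on the descending parts, the iterate drifts uphill and the loss gains about $\alpha^2$ per step. This is a discrete version of the Büttiker–Landauer ratchet [1, 11].

When $\theta_t\to1$, both mechanisms use slopes that tend to zero. This is why (SC) can correctly certify small gradients along a run whose loss tends to infinity.

## 5. Conclusions

We determined the order of the worst-case loss of Generic Adam for all schedules satisfying (R1)–(R3), and obtained a necessary and sufficient condition for stability. The condition is square summability together with one further series, built from the records of $\alpha_t/\sqrt{\theta_1\cdots\theta_t}$.

The results concern Algorithm 1, where $\epsilon$ enters only through $v_0$. Necessity is a worst-case statement over measurable oracles with bounded second moments. A damping constant or stronger assumptions on the oracle may change the threshold. We make no claim about the gradient at the last iterate.

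---

# Supplementary Material

Section A contains the estimates for the upper bound (Lemmas 7–11) and the constructions for the lower bound (Lemmas 12–14). Section B derives the main results.

**Notations.** The positive constants $c,C$ may change from line to line. In Lemmas 7–11 they depend only on the schedule, $d$ and an upper bound for $L$, and not on $\epsilon$ or $G$. We may assume $\beta>0$ and $G\ge1$. Put
$$\bar\chi_t=\min_{i\le t}\chi_i,\qquad \ell_t=\log\Big(e+\frac1{\bar\chi_t+\rho_t}\Big),\qquad h_t=\frac{\bar\chi_t}{\sqrt{\ell_t}}.$$
Then $\ell_t\ge1$ is non-decreasing, $h_t$ is non-increasing, and
$$\bar\chi_t\asymp\chi_t,\qquad \chi_t+\rho_t\le Ce^{-\ell_t},\qquad S_T\asymp\sum_{t\le T}h_t\gamma_t.$$
By (R2) and (R3), there is $q\in(0,1)$ such that for $i\le t$,
$$\frac{\alpha_t}{\alpha_i}\le C_0,\quad \frac{w_t}{w_i}\le\frac{W_t}{W_i}\le e^{C\rho_i(t-i)},\quad \max\Big\{\frac{a_t}{a_i},\frac{A_t}{A_i}\Big\}\le C_0\sqrt{\frac{W_t}{W_i}},\quad \beta^{t-i}\sqrt{\frac{W_t}{W_i}}\le Cq^{t-i}. \tag{4}$$
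In particular, $\gamma_t\le C$.

When one coordinate is under discussion, we omit its index. We write $\mu_t$ for that coordinate of $\nabla f(x_t)$, and set
$$\sigma_t^2=\frac{V_{t-1}}{w_t}=\frac{\theta_tv_{t-1}}{\rho_t},\qquad \psi_t=\frac{g_t}{\sqrt{\sigma_t^2+g_t^2}},\qquad y_t=\psi_t^2=1-\frac{V_{t-1}}{V_t}.$$
Thus $a_tg_t/\sqrt{V_t}=\chi_t\psi_t$ and $y_t\le\min\{1,\log(V_t/V_{t-1})\}$.

We use three standard facts.

- *Abel summation.* If all partial sums of one sequence are at most those of another, this remains true after multiplying both sequences by the same non-negative non-increasing weights.
- *Robbins–Siegmund* [16]. Let $Y_t,X_t,\mathcal E_t\ge0$ be determined before $g_t$ is drawn. If $\mathbb E_tY_{t+1}\le Y_t-X_t+\mathcal E_t$ and $\sum\mathcal E_t<\infty$ almost surely, then $Y_t$ converges and $\sum X_t<\infty$ almost surely.
- *Hájek–Rényi–Chow* [2]. For a martingale with $M_0=0$ and positive non-decreasing numbers $d_j$,
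$$\mathbb P(\exists J:|M_J|\ge d_J)\le\sum_j\mathbb E(M_j-M_{j-1})^2/d_j^2.$$

Suppose $\mathbb E(M_j-M_{j-1})^2\le\omega u_j$, and let $U_J=\sum_{j=1}^Ju_j$. Since $\sum_ju_j/(U_j+b)^2\le1/b$, the last fact gives, for $b,c>0$,
$$\mathbb P\big(\exists J:|M_J|\ge c(U_J+b)\big)\le\frac{\omega}{c^2b}. \tag{5}$$

## A. Key Lemmas

We remove the momentum by an auxiliary sequence, adapting a standard device (see [12, 6]). Let
$$p_t=\sum_{j\ge t}a_j\beta_t\cdots\beta_j,\qquad \Delta_t=\frac{p_tm_{t-1}}{\sqrt{V_{t-1}}},\qquad z_t=x_t-\Delta_t.$$

**Lemma 7.** *There are deterministic $k_t\in[1-\beta,C]$ such that, in each coordinate and for any gradient sequence,*
$$z_{t+1}-z_t=-k_t\chi_t\psi_t+\Delta_t\big(1-\sqrt{1-y_t}\big),\qquad |\Delta_t|\le C\chi_t\sum_{i<t}q^{t-i}|\psi_i|\le C\chi_t.$$
*In particular, $|z_{t+1}-z_t|\le C\chi_t|\psi_t|$ and $|x_{t+1}-x_t|\le C\chi_t$. Moreover, if $g_t\ge0$ for $t_1\le t<t_2$, then*
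$$(1-\beta)\sum_{t_1\le t<t_2}\chi_t\psi_t\le x_{t_1}-x_{t_2}+C. \tag{6}$$

*Proof.* By (4), $p_t$ and $p_{t+1}$ are at most $Ca_t$. Since $p_t=\beta_t(a_t+p_{t+1})$,
$$z_{t+1}=x_t-\frac{(a_t+p_{t+1})m_t}{\sqrt{V_t}}=x_t-\Delta_t\sqrt{1-y_t}-k_t\chi_t\psi_t,$$
where $k_t=(1-\beta_t)(1+p_{t+1}/a_t)$. This is the identity. Next,
$$|\Delta_t|\le C\chi_t\sqrt{w_t}\sum_{i<t}\frac{\beta^{t-1-i}|g_i|}{\sqrt{V_i}}=C\chi_t\sum_{i<t}\beta^{t-1-i}\sqrt{w_t/w_i}\,|\psi_i|,$$
and (4) applies. The step bounds follow from $1-\sqrt{1-y_t}\le y_t\le|\psi_t|$.

For (6), use $m_t\ge(1-\beta)g_t-\beta_{t_1}\cdots\beta_t|m_{t_1-1}|$. Multiply by $a_t/\sqrt{V_t}$ and sum. The subtracted terms total at most $|\Delta_{t_1}|$. ∎

Part (iii) of the next lemma is the source of the logarithmic gain.

**Lemma 8.** *Let $g$ be a real random variable with $\mathbb Eg=\mu$ and $\mathbb Eg^2\le1$. Let $\sigma>0$, $\ell\ge1$ and $K\ge0$. Put $\psi=g/\sqrt{\sigma^2+g^2}$, $y=\psi^2$, and*
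$$\Phi=-\mu\,\mathbb E\psi+K|\mu|\,\mathbb Ey,\qquad Q=\mathbb E\min\{\ell,\log(1+g^2/\sigma^2)\}.$$
*Then, with $C$ depending only on $K$:*

*(i) $\mu^2\le(1+\sigma^2)\,\mathbb Ey$.*

*(ii) $\Phi\le-\mu^2/(2\sigma)+C\,\mathbb Ey/\sigma$.*

*(iii) If $\sigma^2\le\ell$ and $|\mu|\le e^{-\ell/8}$, then $\Phi\le CQ/\sqrt\ell$.*

*Proof.* (i) Apply Cauchy–Schwarz to $g=\psi\sqrt{\sigma^2+g^2}$.

(ii) Since $\sigma\psi=g\sqrt{1-y}$, we have $|g-\sigma\psi|\le|g|y$. Hence
$$-\sigma\mu\,\mathbb E\psi\le-\mu^2+|\mu|\,\mathbb E(|g|y). \tag{7}$$
Now $\mathbb E(|g|y)\le\sqrt{\mathbb Ey}$. Also $\sigma\mathbb Ey\le\sqrt{\mathbb Ey}$, because $\mathbb Ey\le\sigma^{-2}$. So $\sigma\Phi\le-\mu^2+(1+K)|\mu|\sqrt{\mathbb Ey}$, and Young's inequality gives (ii).

(iii) We have $\mathbb Ey\le Q$, so the second term of $\Phi$ is at most $CQ/\sqrt\ell$. Suppose the first term is positive. Put $R=\sigma e^{\ell/16}$. Markov's inequality gives $\mathbb P(|g|>R)\le8Q/\ell$. By (7) and Cauchy–Schwarz,
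$$|\mu|\le\mathbb E(|g|y)\le RQ+\sqrt{8Q/\ell}.$$
Thus either $|\mu|\le2\sqrt{8Q/\ell}$, or
$$\mu^2\le2R|\mu|Q\le2\sqrt\ell\,e^{-\ell/16}Q\le CQ/\ell.$$
In both cases $-\mu\,\mathbb E\psi\le|\mu|\sqrt Q\le CQ/\sqrt\ell$. ∎

We charge the errors in Lemma 8 to the cost
$$D_t=\min\{\ell_t,\log(V_t/V_{t-1})\}\,\mathbf 1\{\sigma_t^2\le11\ell_t\}+y_t\min\{1,\sqrt{\ell_t}/\sigma_t\}.$$
Write $\Lambda=\log(e+1/\epsilon)$.

**Lemma 9.** *For every gradient sequence, $\sum_{t\le T}h_tD_t\le C(\Lambda+S_T)$.*

*Proof.* Let $\bar V=\max\{\epsilon,11\ell_TA_T^2/\bar\chi_T^2\}$, so that $11\ell_tw_t\le\bar V$ for $t\le T$.

The steps with $V_t\le\bar V$ contribute at most $2\log(\bar V/\epsilon)$ to $\sum D_t$, by telescoping. At most one step has $V_{t-1}\le\bar V<V_t$, and it contributes at most $\ell_T+1$. If $V_{t-1}>\bar V$, then the indicator vanishes and
$$D_t\le y_t\sqrt{\bar V/V_{t-1}}\le2\sqrt{\bar V}\,\big(V_{t-1}^{-1/2}-V_t^{-1/2}\big).$$
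These terms telescope, as in [18], and total at most 2.

Since $\ell_T\le C+\log(\bar\chi_1/\bar\chi_T)$, we obtain for every $T$
$$\sum_{t\le T}D_t\le C\Big(\Lambda+\sum_{t\le T}\gamma_t+\sum_{2\le t\le T}\log\frac{\bar\chi_{t-1}}{\bar\chi_t}\Big).$$
Apply Abel summation with weights $h_t$, and use $h_t\log(\bar\chi_{t-1}/\bar\chi_t)\le\bar\chi_{t-1}-\bar\chi_t$. ∎

The case left uncovered is a large gradient together with a small accumulator:
$$\mathcal B_t=\{\sigma_t^2\le\ell_t,\ |\mu_t|>e^{-\ell_t/8}\}.$$

**Lemma 10.** *Under (A2)–(A4) with $G=1$, we have $\sum_{t\le T}\chi_t\mathbb P(\mathcal B_t)\le C(\Lambda+S_T)$.*

*Proof.* Split time into the intervals $I_j=\{t:j\le\ell_t<j+1\}$, and let $j_0$ be a large constant.

Suppose $t\in I_j$ with $j<j_0$. On $\mathcal B_t$, Lemma 8(i) gives $\mathbb E_tD_t\ge\mathbb E_ty_t\ge c$. Hence $\chi_t\mathbb P(\mathcal B_t)\le Ch_t\mathbb ED_t$.

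Now let $j\ge j_0$ and $n=\lceil e^{j/2}\rceil$. On $I_j$ we have $\chi_t+\rho_t\le Ce^{-j}$. The first $n$ times of $I_j$ therefore contribute at most $Ce^{-j/2}$, which is summable in $j$.

For any other $t\in I_j$, put $t'=t-n\in I_j$. For $t'\le i\le t$, Lemma 7, (A2) and (4) give
$$|\mu_i-\mu_{t'}|\le Ce^{-j/2}\le\tfrac14e^{-\ell_t/8},\qquad w_t\le2w_i,\qquad \ell_t\le2\ell_i.$$
Thus $\mathcal B_t\subset E\cap E'$, where
$$E=\{V_{t'-1}\le\ell_tw_t,\ |\mu_{t'}|\ge\tfrac12e^{-\ell_t/8}\},\qquad E'=\{V_{t-1}\le e\ell_tw_t\}.$$
The event $E$ is determined before $g_{t'}$ is drawn.

Put $X_i=g_i^2/(1+g_i^2)$. On $E$, Lemma 8(i) with $\sigma=1$ gives $\mathbb E_iX_i\ge ce^{-j/4}$, so
$$\mathbb E_ie^{-X_i}\le1-\tfrac12\mathbb E_iX_i\le\exp(-ce^{-j/4}).$$
On $E'$ we have $\sum_{t'\le i<t}X_i\le2e\ell_t$. Iterated conditioning and Markov's inequality yield
$$\mathbb P(E\cap E')\le\pi_j\mathbb P(E),\qquad \pi_j=\exp\big(2e(j+1)-ce^{j/4}\big)\le\tfrac12.$$
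Consequently $\mathbb P(\mathcal B_t)\le2\pi_j\mathbb P(E\setminus E')$.

On $E\setminus E'$, the accumulator rises from at most $\ell_tw_t$ to above $e\ell_tw_t$ during $[t',t)$. Every step $i$ up to and including the crossing has $\sigma_i^2\le4e\ell_i\le11\ell_i$. Hence $\sum_{t'\le i<t}D_i\ge1$ on this event, and
$$\chi_t\mathbb P(\mathcal B_t)\le C\pi_j\sqrt{j+1}\sum_{t-n\le i<t}h_i\mathbb ED_i.$$
Each $i$ occurs for at most $n$ values of $t$, and $n\pi_j\sqrt{j+1}$ is bounded in $j$. Sum over $t$ and apply Lemma 9. ∎

**Lemma 11.** *Under (A2)–(A4), there are $\mathcal E_t\ge0$, determined before $g_t$ is drawn, such that*
$$\mathbb E_tf(z_{t+1})\le f(z_t)-\frac{c\,\alpha_t\|\nabla f(x_t)\|^2}{\sqrt{G+\|v_{t-1}\|_1}}+\mathcal E_t,\qquad \sum_{t\le T}\mathbb E\mathcal E_t\le C\sqrt G\,\big(\log(e+G/\epsilon)+H_T\big).$$
*Moreover, $\sum_{t\le T}\mathbb E\|\Delta_t\|^2\le C(\log(e+G/\epsilon)+H_T)$.*

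*Proof.* Dividing $f$ and $g_t$ by $\sqrt G$, and $\epsilon$ by $G$, leaves the iterates unchanged and does not increase $L$. So we may take $G=1$. Smoothness and Lemma 7 give
$$f(z_{t+1})\le f(z_t)+\langle\nabla f(x_t),z_{t+1}-z_t\rangle+C\big(\|\Delta_t\|^2+\chi_t^2\|\psi_t\|^2\big).$$

*Second-order terms.* Fix a coordinate. Lemma 7, Cauchy–Schwarz and (R3) give $\sum_{t\le T}\Delta_t^2\le C\sum_{t\le T}\bar\chi_t^2y_t$. As in [21], Jensen's inequality gives
$$\sum_{t\le T}\mathbb Ey_t\le\log(\mathbb EV_T/\epsilon)\le\Lambda+\log W_T\le\Lambda+C\sum_{t\le T}\rho_t.$$
By Abel summation, $\sum_{t\le T}\bar\chi_t^2\mathbb Ey_t\le C(\Lambda+\sum_{t\le T}\alpha_t^2)$.

*First-order term.* By Lemma 7, $\mu_t\mathbb E_t(z_{t+1}-z_t)\le k_t\chi_t\Phi_t$. Here $\Phi_t$ is the quantity in Lemma 8 for the conditional law of $g_t$, with $\sigma=\sigma_t$, $\ell=\ell_t$ and a fixed constant $K$. We claim that
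$$\chi_t\Phi_t+\frac{\alpha_t\mu_t^2}{2\sqrt{1+v_{t-1}}}\le Ch_t\mathbb E_tD_t+C\chi_t\mathbf 1_{\mathcal B_t}. \tag{8}$$
There are three cases.

- If $\sigma_t^2>\ell_t$, use Lemma 8(ii) and $\chi_t/\sigma_t=\alpha_t/\sqrt{\theta_tv_{t-1}}$.
- If $\sigma_t^2\le\ell_t$ and $\mathcal B_t$ fails, use Lemma 8(iii) and $Q\le\mathbb E_tD_t$. For the second term, Lemma 8(i) and $\rho_t\le Ce^{-\ell_t}$ give $\alpha_t\mu_t^2\le2\chi_t\sqrt{\rho_t}\,\ell_tQ\le Ch_tQ$.
- On $\mathcal B_t$, the left side is at most $C\chi_t$.

Multiply (8) by $k_t$, sum over the coordinates, and apply Lemmas 9 and 10. ∎

We turn to the lower bounds. From here on, constants may depend on $\epsilon$. Each construction starts from a sufficiently late stage, chosen after the other constants have been fixed. Only the final additive constant depends on that choice. Write $P(u)=\frac12\sqrt{1+u^2}$.

**Lemma 12.** *Let $F:\mathbb R\to\mathbb R$ have a bounded Lipschitz derivative. Consider an oracle for $F$ satisfying (A3)–(A4), whose law may depend on time and on past gradients and has at most two atoms at each step. Then the resulting run has the law of the first coordinate of a run on $F(x)+P(x')$ with a Borel oracle $g((x,x'),\xi_t)$, where the $\xi_t$ are i.i.d. and (A3)–(A4) hold.*

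*Proof.* We make the second coordinate encode the history. It receives $P'(x_t')\pm\varsigma$ with an independent fair sign. The number $\varsigma\in[1,2]$ depends on the history and on the current gradient of the first coordinate. There are finitely many such pairs at each time, and we list them in order of time.

For a given pair, the next value of $x'$ is $\Psi(\pm\varsigma)$, where $\Psi$ is real analytic on $\mathbb R$ and has different limits at $\pm\infty$. Thus, for all but finitely many $\varsigma\in[1,2]$, these two values differ from each other and from all values already assigned, including $x_1'$. Choose such a $\varsigma$.

Now $x_t'$ determines $t$ and the whole history. On the countable set of reachable points, realize the prescribed law as a function of a uniform variable $\xi$. Elsewhere, return the exact gradient. ∎

The next lemma develops the rare-gradient idea of [14].

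**Lemma 13.** *Let $\delta>0$. In each case below there are a coercive $F:\mathbb R\to[0,\infty)$ and an oracle as in Lemma 12 for which, from $x_1=0$, the stated bound holds for all $T$ with probability at least $1-\delta$.*

*(a) If $\inf\rho_t>0$, then $F(x_T)\ge c\sum_{t\le T}\alpha_t-C$.*

*(b) If $\rho_t\to0$, $\bar\chi_t\to0$ and $S_\infty=\infty$, then $F(x_T)\ge cS_T-C$.*

*Proof.* The oracle uses two kinds of steps. An *exact step* returns $F'(x_t)$.

A *push* has parameters $n\ge2$ and $\kappa>0$, and is allowed when $|F'(x_t)|\le n^{-1/2}$. With probability $1-1/n$ it returns
$$\bar g=-\min\{n^{-1/2},\sqrt\kappa\,\sigma_t\}.$$
Otherwise it returns the *spike* $\bar g+n(F'(x_t)-\bar g)$. A push is unbiased, with $\mathbb E_tg_t^2\le5$ and $g_t^2\le4n$. Without a spike, $y_t\le\kappa$ and $V_t\le(1+\kappa)V_{t-1}$.

By Lemma 7, there is $\kappa_0>0$ such that the following hold for $\kappa\le\kappa_0$.

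- A spike lowers $z$ by at most $C\chi_t$.
- A push without a spike does not lower $z$. If $n\kappa\sigma_t^2\le1$, it raises $z$ by at least $c\chi_t\sqrt\kappa$.

We group time into deterministic *rounds* $(T_{j-1},T_j]$, each with $n$ or $2n$ slots reserved for pushes. Toss the spike coins for all slots in advance, and let $N_j$ count the spikes drawn for round $j$. Call the round *clean* if $N_j=0$. The $N_j$ are independent, have mean and variance at most 2, and satisfy $\mathbb P(N_j=0)\ge1/16$.

Put $u_j=\bar\chi_{T_j}$ and $U_J=\sum_{j=1}^Ju_j$. For $b\ge u_0$, inequality (5) shows that with probability at least $1-Cu_0/b$, for all $J$,
$$\sum_{j\le J}u_j\mathbf 1\{N_j=0\}\ge U_J/32-b,\qquad \sum_{j\le J+1}u_{j-1}N_j\le3U_J+4b. \tag{9}$$

**Part (a).** Let $\rho=\inf\rho_t$ and $\kappa=\min\{\kappa_0,\rho/2\}$. Take $n$ large, $F(x)=n^{-1/2}\sqrt{1+x^2}$ and $T_j=1+2nj$. Make the first step exact and push at every later step.

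Always $v_t\le4n$. In the second half of a clean round,
$$v_{t-1}\le1/n+4ne^{-n\rho}\le2/n,$$
so $n\kappa\sigma_t^2\le1$. The round therefore raises $z$ by at least $cn\sqrt\kappa\,u_j$.

Choose $b$ so large that (9) has probability at least $1-\delta$. On this event, after $J$ complete rounds and throughout the next one,
$$z_t\ge cn\sqrt\kappa\,(U_J/32-b)-C(U_J+b).$$
For large $n$, this is at least $U_J-C$. Since $\sum_{i\le t}\alpha_i\le Cn(1+U_J)$, part (a) follows.

**Part (b).**

*Step 1: stages and rounds.* For $i\ge i_0$, stage $i$ is the finite interval
$$\{t:2^{-i-1}<\max(\rho_t,\bar\chi_t^4)\le2^{-i}\}.$$
Empty stages are skipped. On stage $i$ we have $\ell_t\asymp i$. Let $T_0$ be its first time. By monotonicity, the stage can be assigned one of two types.

- *Type I:* $\rho_t>2^{-i-1}$ throughout. Put $n=8i2^i$ and $T_j=T_0+2nj$. Every time in a round is a slot.
- *Type II:* $\bar\chi_t^4>2^{-i-1}$ throughout, so $\chi_t\asymp2^{-i/4}$. Put $n=2^i$, and let $T_j$ be the first $t$ with $A_t\ge e^{2i}A_{T_{j-1}}$. The slots are the last $n$ times of the round.

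Only rounds contained in the stage are used. For both types put $\kappa=i/(4n)$ and $b=2^{-i/8}$. Since $u_0\le b^2$, for large $i_0$ the bounds (9) hold in all stages with probability at least $1-\delta$. We work on this event.

In type II, (4) shows that $a_t$ and $A_t$ grow by a bounded factor over $n$ steps. So each round is longer than $n$. Since $a_{T_j}=A_{T_j}$, we also have
$$w_t\le C2^{i/2}A_{T_j}^2\ \text{ in round }j,\qquad w_t\ge c2^{i/2}A_{T_j}^2\ \text{ in its slots}. \tag{10}$$

In either type, $\log A_t$ grows by at most $Ci$ over one round, and over the incomplete remainder of the stage. Hence, as long as at most $J$ rounds are complete,
$$\text{stage }i\text{ has contributed at most }C\sqrt i\,(U_J+b)\text{ to }S_t. \tag{11}$$

*Step 2: the function and the oracle.* By Lemma 7, some $B\ge1$ bounds both $|x_t-z_t|$ and $|z_{t+1}-z_t|$. Define
$$\phi(x)=\max\{0,\operatorname{dist}(x,10B\mathbb Z)/B-4\}.$$
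This function is 1-Lipschitz, takes values in $[0,1]$, has mean $1/10$, and vanishes within $4B$ of the lattice $10B\mathbb Z$.

Assign to the stages consecutive intervals $[Z,Z']$ with lattice endpoints, starting from 0. The length $Z'-Z$ is the largest multiple of $10B$ not exceeding
$$c_1\sqrt{ni}\,(U-C_1b)_+.$$
Here $U$ is the sum of $u_j$ over all rounds of the stage, and $c_1,C_1$ are the constants in (13) below. Set $F(0)=0$, $F'=n^{-1/2}\phi$ on $[Z,Z']$, and $F'=-\phi$ on $(-\infty,0]$.

The rise of $F$ on $[Z,Z']$ is at least $c\sqrt i\,U-C\sqrt i\,b$, and $\sum_i\sqrt i\,2^{-i/8}<\infty$. By (11) and $S_\infty=\infty$, the intervals cover $[0,\infty)$ and $F$ is coercive.

During a stage, the oracle pushes in each slot where a push is allowed, until $z$ first reaches $Z'$. All other steps are exact.

If $z_t$ is within $3B$ of the lattice, then $F'(x_t)=0$ and an exact step leaves $z_t$ unchanged. This has two consequences.

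- A run of exact steps moves $z$ by at most $10B$.
- Once $z$ reaches $Z'$, it stays fixed in $[Z',Z'+B]$, with zero gradients, until a later stage pushes.

We show by induction on time that each stage starts with $z\in[Z,Z+B]$, keeps $z\ge Z-B$, and reaches $Z'$. Under the induction hypothesis, $0\le F'(x_t)\le n^{-1/2}$ throughout the stage so far, so every scheduled push has been allowed. Also, up to the end of stage $i$, we have $v_t\le32i2^i$.

*Step 3: clean rounds.* We claim that, before $Z'$ is reached,
$$\text{the pushes of a clean round }j\text{ raise }z\text{ by at least }c\sqrt{ni}\,u_j. \tag{12}$$
It suffices to find $n$ slots with $n\kappa\sigma_t^2\le1$.

In the second half of a clean type I round, $v_{t-1}\le1/n+4ne^{-4i}\le2/n$. Hence $n\kappa\sigma_t^2\le2\kappa/\rho_t\le1$.

For type II, we first bound the growth of $\sqrt V$ in any round $j$, clean or not. The exact steps before the slots have $0\le g_t\le2^{-i/2}$ and move $x$ by at most $12B$. By (6), $\sum\psi_t\le C2^{i/4}$ over these steps. Since
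$$\sqrt{V_t}-\sqrt{V_{t-1}}\le\sqrt{w_t}\,g_t\psi_t,$$
inequality (10) shows that they add at most $CA_{T_j}$ to $\sqrt V$. The pushes add at most $(4n^2\max w_t)^{1/2}\le C4^iA_{T_j}$.

At the end of any earlier type I stage,
$$V_t=\frac{a_t^2v_t}{\chi_t^2\rho_t}\le C16^iA_t^2,$$
because $\chi_t\ge c2^{-i/4}$ and $\rho_t\ge2^{-i}$ there. Start from the latest such time, or from $V_0=\epsilon$ if there is none. All subsequent non-zero gradients occur in type II rounds, over which $A$ grows geometrically. Summing their contributions gives
$$\sqrt{V_{T_{j-1}}}\le C4^iA_{T_{j-1}}\le CA_{T_j}.$$

Thus $V\le CA_{T_j}^2$ when the slots of round $j$ begin. In a clean round, $V$ then grows by a factor of at most $(1+\kappa)^n\le e^{i/4}$. By (10), $\sigma_t^2\le C2^{-i/2}e^{i/4}\le4/i$ in every slot, for large $i$. This proves (12).

*Step 4: progress.* Suppose $J$ rounds are complete and $Z'$ has not been reached. By (9), spikes have lowered $z$ by at most $C(U_J+b)$. Exact steps matter only in type II, where they have lowered it by at most
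$$10B(J+1)\le C2^{i/4}(U_J+b).$$
Since $2^{i/4}=o(\sqrt{ni})$, the bounds (9) and (12) give constants $c_1,C_1>0$, independent of the interval lengths, such that
$$z_t-Z\ge c_1\sqrt{ni}\,(U_J-C_1b). \tag{13}$$

If $U_J\ge C_1b$, this gives $z_t\ge Z$. Otherwise, the total loss from spikes is at most $Cb\le B$. No other step can lower $\min\{z,Z\}$ while $z\ge Z-B$, so again $z_t\ge Z-B$. After the last round, (13) forces $Z'$ to have been reached. The induction is complete.

Finally, by (13) and the definition of $Z'$, after $J$ rounds of stage $i$ we have
$$F(z_t)-F(Z)\ge c\sqrt i\,U_J-C\sqrt i\,b,$$
whether or not $Z'$ has been reached. Sum over the stages, compare with (11), and use $|F(x_t)-F(z_t)|\le B$. ∎

**Lemma 14.** *Suppose $\alpha_t\to0$ and $\sum\alpha_t^2=\infty$, and let $\delta>0$. There are a coercive $f:\mathbb R^2\to\mathbb R$ and a Borel oracle $g(x,\xi_t)\in\{-1,1\}^2$ satisfying (A1)–(A4) such that, from $x_1=0$ and with probability at least $1-\delta$,*
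$$f(x_T)\ge c\sum_{t\le T}\alpha_t^2-C\qquad\text{for all }T.$$

*Proof.*

*Step 1: the oracle.* Take $f(x,x')=F(x+x')+P(x-x')$ with $|F'|\le1/2$. Each point of the domain of $F$ will be labelled *hot* or *cold*. The oracle returns $(\omega+\omega',\omega-\omega')$, where
$$(\omega,\omega')\in\{(\pm1,0),(0,\pm1)\},\qquad \mathbb E\omega=F',\qquad \mathbb E\omega'=P'.$$
We set $\mathbb P(\omega\ne0)=1/2$ at hot points and $\mathbb P(\omega\neq0)=|F'|$ at cold points. This is possible because $|F'|,|P'|\le1/2$. At a cold point with $F'<0$, necessarily $\omega\le0$.

Both gradient coordinates have square 1. So $v_t$ is deterministic, is the same in both coordinates, and satisfies $v_t\asymp1$.

Let $X_t$ be the sum of the two coordinates of $x_t$, and let $\bar m_t$ be the momentum average of the $\omega_t$. Define
$$\hat z_t=X_t-2\bar m_{t-1}\sum_{j\ge t}\alpha_jv_j^{-1/2}\beta_t\cdots\beta_j.$$
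The computation in Lemma 7 gives
$$\hat z_{t+1}=\hat z_t-\hat\alpha_t\omega_t,\qquad |\hat z_t-X_t|\le C\alpha_t,$$
with deterministic $\hat\alpha_t\asymp\alpha_t$.

*Step 2: the function.* For $j\ge j_0$, put $\zeta=2^{-j}$. Stage $j$ consists of the times with $\min_{i\le t}\alpha_i\in(\zeta^2/4,\zeta^2]$. On it, $\alpha_t\asymp\zeta^2$. Let $N$ be its length, and keep the stage if $N\zeta^3\ge M$, where $M$ is a large constant. The discarded stages contribute at most $CM\sum_j2^{-j}$ to $\sum\alpha_t^2$.

Starting from 0, lay out a *ratchet* followed by a *valve* for each kept stage.

The ratchet starts at a point $Z$. Its length is the largest multiple of $2\pi\zeta$ not exceeding $c_2N\zeta^3/12$, with $c_2$ as in (14) below. On it, set
$$F'(u)=b\zeta\,\big(8(\sin\vartheta)_+-1\big),\qquad \vartheta=(u-Z)/\zeta,$$
where $b>0$ is a small constant. The hot points are those with $\sin\vartheta>0$.

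The valve is cold and has length 1. On it, $F'$ passes linearly from $-b\zeta$ to $-b\zeta'$, where $\zeta'$ belongs to the next kept stage. The negative half-line is cold, with $F'=F'(0)<0$.

Then $F'$ is Lipschitz. Its mean over a ratchet period is $b\zeta(8/\pi-1)\ge b\zeta$, so each ratchet raises $F$ by at least $cN\zeta^4$. The total descent in the valves is bounded. Hence $f$ is coercive, and $F(u')\ge F(u)-C$ whenever $u'\ge u\ge0$.

*Step 3: no return.* For large $j_0$, from the first stage onward, both $|\hat z_t-X_t|$ and $|\hat z_{t+1}-\hat z_t|$ are at most $1/8$. Let $m$ be the midpoint of a valve. If $\hat z_t\in[m-1/8,m]$, then $X_t$ is in the valve and $\hat z$ cannot decrease. So $[m-1/8,\infty)$ is never left once entered. The same argument on the negative half-line gives $\hat z_t\ge-C$ at all times.

*Step 4: drift.* Fix a kept stage, and assume that the midpoint of the preceding valve, if there is one, has been reached. Define $Y$ by $Y'=2-\cos\vartheta$ on the current ratchet and $Y'=1$ elsewhere. Then $1\le Y'\le3$, and $Y''$ is $\zeta^{-2}$-Lipschitz.

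Until $\hat z$ reaches the midpoint of the following valve, Taylor's formula gives
$$\mathbb E_tY(\hat z_{t+1})-Y(\hat z_t)=-\hat\alpha_tF'(X_t)Y'(\hat z_t)+\frac{\hat\alpha_t^2}{4\zeta}(\sin\vartheta)_++\mathcal O(\zeta^4).$$
Here $\vartheta$ is evaluated at $X_t$, and the middle term is absent off the ratchet. We used $Y''(\hat z_t)=Y''(X_t)+\mathcal O(1)$, and $\mathbb E_t\omega_t^2\,|Y''(X_t)|\le C$ at cold points.

If $F'(X_t)\le-b\zeta/4$, the first term is at least $cb\zeta^3$. Otherwise $X_t$ is on the ratchet with $\sin\vartheta>3/32$. Then the middle term is at least $c\zeta^3$, and the first is at least $-Cb\zeta^3$. Choosing $b$ small and $j_0$ large, we obtain
$$\mathbb E_tY(\hat z_{t+1})-Y(\hat z_t)\ge c_2\zeta^3. \tag{14}$$

The increments of $Y(\hat z_t)$ are $\mathcal O(\zeta^2)$. Apply (5) to the stopped martingale part, with weights $\zeta^3$ and offset 1. Outside an event of probability $C\zeta$, the following holds for every $n\le N$: after $n$ steps of the stage, either the next midpoint has been reached, or
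$$\hat z_t\ge Z+c_2n\zeta^3/6-C.$$
For large $M$, the midpoint is therefore reached by the end of the stage. In both alternatives, $\hat z_t\ge Z+c_2n\zeta^3/24-C$.

The failure probabilities sum to at most $\delta$ when $j_0$ is large. On the remaining event, after $n$ steps of a kept stage,
$$F(X_t)\ge c\Big(\sum_{\text{earlier kept stages}}N\zeta^4+n\zeta^4\Big)-C.$$
By Step 3, the corresponding bound persists between kept stages. Since $\alpha_t^2\asymp\zeta^4$ within a stage and $P\ge0$, the lemma follows. ∎

## B. Proofs of the Main Results

### B.1 Proof of Theorem 1

Sum Lemma 11 over $t$, and note that $z_1=x_1$. This gives $\mathbb Ef(z_T)-f^*\le C(1+H_T)$. Since $\|\Delta_T\|\le C$ and $\|\nabla f(x_T)\|\le\sqrt G$, smoothness gives $f(x_T)\le f(z_T)+C$. The first bound follows.

Put $Y_t=G+\|v_{t-1}\|_1$, so that $\mathbb EY_t\le2G+d\epsilon$. The same sum, with $\alpha_t\ge\alpha_T/C_0$, gives
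$$\mathbb E\frac{\|\nabla f(x_\tau)\|^2}{\sqrt{Y_\tau}}\le\frac{C(1+H_T)}{T\alpha_T}.$$
We finish with the Hölder step of [21]:
$$\big(\mathbb E\|\nabla f(x_\tau)\|^{4/3}\big)^{3/2}\le\mathbb E\frac{\|\nabla f(x_\tau)\|^2}{\sqrt{Y_\tau}}\cdot\sqrt{\mathbb EY_\tau}.\qquad∎$$

### B.2 Proof of Theorem 2

Generic Adam acts coordinate-wise, so it runs separately on the two summands of a separable problem on $\mathbb R^2\times\mathbb R^2$. We use Lemmas 12 and 13 for the first summand and Lemma 14 for the second, each with failure probability $\delta/2$. A summand that is not needed is replaced by $P(x)+P(x')$ with exact gradients. All summands are coercive and bounded below.

Suppose first that $\inf\rho_t>0$. Then $\chi_t\asymp\alpha_t$, and $\alpha_t,\gamma_t\le C$. Hence $H_T\le C\sum_{t\le T}\alpha_t$, and Lemma 13(a) suffices.

Now suppose $\rho_t\to0$, so that $\alpha_t\to0$ by (R3). The series $\sum_{t\le T}\alpha_t^2$ is either bounded or covered by Lemma 14. If $\bar\chi_t\to0$, then $S_T$ is either bounded or covered by Lemma 13(b). If $\bar\chi_t\not\to0$, then $\rho_t\asymp\alpha_t^2$, and (4) gives
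$$S_T\le C\log(A_T/A_1)\le C+C\sum_{t\le T}\alpha_t^2.$$
So in this case $S_T$ needs no separate construction. ∎

### B.3 Proof of Corollary 3

Statement 2 implies statement 3 by coercivity, and statement 3 implies statement 1 by Theorem 2. Assume statement 1. We reduce (A4′) to (A4) by truncating the loss.

Put $F=1+f-f^*$, so that $\|\nabla F\|^2\le2LF$. For large $R$, define $\Theta$ by $\Theta(0)=0$ and
$$\Theta'(u)=\min\{1,(2-u/R)_+\}.$$
The function $\tilde f=\Theta\circ F$ agrees with $F$ on $\{F\le R\}$. It satisfies $\|\nabla\tilde f\|^2\le4LR$, and its gradient is $5L$-Lipschitz.

Let $\tau_R$ be the first $t$ with $F(x_t)>R$. Run Generic Adam on $\tilde f$, using the original $g_t$ for $t<\tau_R$ and exact gradients of $\tilde f$ afterwards. This run satisfies (A1)–(A4) with $\tilde G=(G+4L)R$. For it, Lemma 11 gives
$$\sum_t\mathbb E\mathcal E_t\le C\sqrt R\log R,$$
with $C$ independent of $R$.

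On $\{\tau_R<\infty\}$ we have $\tilde f(z_{\tau_R})\ge R-C\sqrt R$. Since $\tilde f\ge0$, optional stopping yields
$$\mathbb P(\tau_R<\infty)\le\frac{F(x_1)+C\sqrt R\log R}{R-C\sqrt R}\longrightarrow0\qquad(R\to\infty).$$
The two runs coincide on $\{\tau_R=\infty\}$. It therefore suffices to prove the conclusions for the modified run with $R$ fixed.

Put $Y_t=\tilde G+\|v_{t-1}\|_1$. By Robbins–Siegmund, almost surely $\tilde f(z_t)$ converges and
$$\sum_t\alpha_t\|\nabla\tilde f(x_t)\|^2/\sqrt{Y_t}<\infty. \tag{15}$$
Lemma 11 also gives $\Delta_t\to0$ almost surely. Since $\tilde f$ is Lipschitz, $\tilde f(x_t)$ converges. This proves statement 2.

For the rate, note that $\mathbb E\sqrt{Y_t}$ is bounded and $\sum_t\alpha_t/\Sigma_t^{1+2\nu}<\infty$. Hence $\sum_t\alpha_t\sqrt{Y_t}/\Sigma_t^{1+2\nu}$ is almost surely finite, and so
$$\sum_{t\le T}\alpha_t\sqrt{Y_t}=\mathcal O(\Sigma_T^{1+2\nu}).$$
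Cauchy–Schwarz and (15) give $\sum_{t\le T}\alpha_t\|\nabla\tilde f(x_t)\|=\mathcal O(\Sigma_T^{1/2+\nu})$. ∎

### B.4 Proof of Corollary 5

By (4), $\sum_{t\le T}\gamma_t\le C+C\sum_{t\le T}\rho_t$ for every $T$. Abel summation with weights $\bar\chi_t$ gives $S_T\le C+C\sum_{t\le T}\alpha_t\sqrt{\rho_t}$. Also $\alpha_t^2=\chi_t\alpha_t\sqrt{\rho_t}\le C\alpha_t\sqrt{\rho_t}$. This proves (3).

Inequality (3) settles the case $s+r/2>1$. Together with $H_T\ge\sum_{t\le T}\alpha_t^2$, it also settles $r=2s$.

In the remaining cases, $r<2s$ and $s+r/2\le1$, so $r<1$. Then $\log(a_t/a_{t-1})\sim\lambda t^{-r}/2$, which gives $\gamma_t\asymp t^{-r}$ for large $t$. Moreover $\ell_t\asymp\log t$. The terms of $S_T$ are therefore of order $t^{-s-r/2}/\sqrt{\log t}$, and they dominate $\alpha_t^2$. Summation gives the stated orders, and Corollary 3 gives the stability threshold. ∎

### B.5 Proof of Corollary 6

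Here $\sum\alpha_t^2<\infty$, $W_t\asymp t^\lambda$ and $a_t\asymp t^{(\lambda-1)/2}/\log t$.

If $\lambda\le1$, then $A_t$ is bounded, so $S_\infty<\infty$.

If $\lambda>1$, then $\gamma_t\sim(\lambda-1)/(2t)$, $\chi_t\asymp1/\log t$ and $\ell_t\asymp\log\log t$. Hence
$$1+S_T\asymp\sum_{3\le t\le T}\frac1{t\log t\sqrt{\log\log t}}\asymp\sqrt{\log\log T}.$$
Both conclusions now follow from Corollary 3. ∎
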